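# A direct proof of quadratic growth for a semilinear parabolic control problem with singular arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of Bonnans' characterization of weak quadratic growth for a semilinear heat equation with a bound constrained scalar control. The hypotheses are the original ones: finitely many arcs, strong complementarity, and a positive Kelley coefficient at bang-bang junctions. The proof rests on the maximum principle and the Cauchy–Schwarz inequality. It gives both implications of the theorem, on two spaces that coincide when there is no bang-bang junction. With such a junction, we show by an example that the equivalence as originally stated can fail. We restore it by adding a jump term, provided the switching function is differentiable at the bang-bang junctions.

**Keywords** control affine problem, semilinear heat equation, singular arc, Goh transform, quadratic growth.

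## 1. Introduction

We study the optimal control of a semilinear heat equation by a scalar control that enters both the equation and the cost in an affine way. The second variation of such a problem is not coercive in the control. For ODEs, the work of Kelley [10], Goh [9] and Dmitruk [8] showed that the right variable is the primitive $w$ of the control variation. Aronna, Bonnans, Dmitruk and Lotito [1] treated controls with both boundary and singular arcs.

Bonnans [4] carried this theory over to parabolic equations. His main result, [4, Theorem 3.1], states that quadratic growth in $\|w\|_2$ is equivalent to coercivity of the Goh transformed second variation on a space $PC_2$. Aronna, Bonnans and Kröner [2, 3] extended the analysis to bilinear systems and to state constraints. The sufficiency proof in [4], like the others known to us, argues by contradiction. It extracts a weak limit of normalized variations, identifies the limit by Stieltjes integration by parts, and recovers strong convergence from compactness and a Legendre form. The Legendre condition itself is derived from Pontryagin's principle.

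We replace these steps by one inequality, Proposition 3.2. On each boundary arc we replace $w$ by a mean value. Away from the junctions, the error is absorbed by the first order term of the cost. Near the junctions, it contributes a positive quadratic term, up to a small remainder. Absorbing an error in the first order term is a familiar device, see Casas [5] and Casas and Mateos [6], where coercivity is assumed on an enlarged cone. The expansion of the cost that we use is essentially that of [4]; we reprove it from the maximum principle.

The statement in [4] needs one correction. The space $PC_2$ is defined there as a closure, and is identified in [4, Lemma 2.13] with an explicit space, which we call $W$. The sufficiency argument of [4] works in $W$ and the necessity argument in the closure. The two spaces differ exactly when there is a bang-bang junction; the continuity condition at such junctions is recorded in [3, Proposition 3.12]. Under the hypotheses of [4] we prove the following.

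- Coercivity on $W$ implies growth, and growth implies coercivity on $PC_2$. The equivalence of [4] follows when there is no bang-bang junction, and also when the state equation is linear.
- With a bang-bang junction and a nonlinear equation, the equivalence can fail, whichever of the two spaces is used.
- If the switching function is differentiable at the bang-bang junctions, growth is equivalent to coercivity on $W$ of the second variation plus a jump term.

The jump term is the classical one of bang-bang theory, see Milyutin and Osmolovskii [12] and, for PDEs, Christof and Wachsmuth [7]. Sufficient conditions for bang-bang-singular extremals of ODEs are given by Poggiolini and Stefani [13].

Section 2 contains the setting and the basic estimates, and section 3 the proof of the main theorem. Section 4, on bang-bang junctions, is not needed for that proof.

## 2. Setting and classical results

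### 2.1. Setting

Let $\Omega\subset\mathbb R^n$, $n\le3$, be smooth, open and bounded. Set $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. The data are $\gamma\ge0$, $\alpha\in\mathbb R$, $a<b$, $y_0\in W^{1,\infty}_0(\Omega)$, $B\in W_0^{2,\infty}(\Omega)$, and $y_d\in L^\mu(Q)$ with $\mu>(n+2)/2$. We may take $\mu\ge2$, since the cost is finite only if $y_d\in L^2(Q)$. The state $y=y[u]$ solves
$$
\dot y-\Delta y+\gamma y^3=u(t)B(x)\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0. \tag{1}
$$
A control is *feasible* if $a\le u\le b$ a.e. The problem is
$$
\operatorname{Min}\ F(u):=\tfrac12\int_Q(y[u]-y_d)^2+\alpha\int_0^Tu,\qquad u\text{ feasible}. \tag{P}
$$

We use the following textbook facts [11, 14]. Here $W^{2,1,q}(Q)$ is the space of functions with two space derivatives and one time derivative in $L^q(Q)$, and $H^{2,1}:=W^{2,1,2}$.

- For bounded $u$, equation (1) has a unique solution in $H^{2,1}(Q)\cap C(\bar Q)$.
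- For $c\in L^\infty(Q)$ and $f\in L^q(Q)$, $2\le q<\infty$, the equation $\dot z-\Delta z+cz=f$ with zero initial and boundary data has a unique solution in $W^{2,1,q}(Q)$. It belongs to $C(\bar Q)$ if $q>(n+2)/2$.
- (Maximum principle.) Let $c\ge0$ be bounded, let $g\in L^2(0,T)$, and let $z\in H^{2,1}(Q)$ vanish on $\Sigma$. Then
$$
|\dot z-\Delta z+cz|\le g(t)\quad\Longrightarrow\quad |z(x,t)|\le\|z(\cdot,0)\|_\infty+\int_0^tg. \tag{2}
$$

By (2) with $c=\gamma y^2$, the states of feasible controls are uniformly bounded.

### 2.2. Goh transform and expansion of the cost

Fix a feasible control $\bar u$ with state $\bar y$, and set $L:=\partial_t-\Delta+3\gamma\bar y^2$. The costate $\bar p\in H^{2,1}(Q)\cap C(\bar Q)$ solves
$$
-\dot{\bar p}-\Delta\bar p+3\gamma\bar y^2\bar p=\bar y-y_d,\qquad \bar p=0\ \text{ on }\Sigma,\qquad \bar p(\cdot,T)=0. \tag{3}
$$
The switching function $\Psi$ and the Kelley coefficient $R$ are the continuous functions
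$$
\Psi(t):=\alpha+\int_\Omega B\bar p\,dx,\qquad R(t):=\int_\Omega\kappa B^2\,dx,\qquad\text{where }\kappa:=1-6\gamma\bar p\bar y.
$$
For $w\in L^2(0,T)$, let $\xi[w]$ solve $L\xi=w(\Delta B-3\gamma\bar y^2B)$ with zero initial and boundary data. Set
$$
z[w]:=\xi[w]+wB,\qquad \hat Q(w,w'):=\int_Q\kappa\,z[w]\,z[w'],\qquad \hat Q(w):=\hat Q(w,w).
$$
We call $v$ a *feasible variation* if $\bar u+v$ is feasible. Its *primitive* is $w(t):=\int_0^tv$, and then $Lz[w]=vB$.

**Lemma 2.1.** *For all $w,w'\in L^2(0,T)$,*
$$
\Big|\hat Q(w,w')-\int_0^TRww'\Big|\le C\|w\|_1\|w'\|_1. \tag{4}
$$
*For every feasible variation $v$, with primitive $w$,*
$$
\Big|F(\bar u+v)-F(\bar u)-\int_0^T\Psi v-\tfrac12\hat Q(w)\Big|\le C\|w\|_\infty\|w\|_2^2. \tag{5}
$$
*The constant depends only on $\Omega,T,\gamma,B,y_0$ and on upper bounds for $|a|$, $|b|$, $\|\bar p\|_\infty$.*

*Proof.* By (2), $\|\xi[w]\|_\infty\le C\|w\|_1$. Expanding the product $z[w]z[w']$ gives (4).

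Let $y:=y[\bar u+v]$, $\delta y:=y-\bar y$ and $z:=z[w]$. With $c:=\gamma(y^2+y\bar y+\bar y^2)\ge0$, we have
$$
(\partial_t-\Delta+c)(\delta y-wB)=w(\Delta B-cB).
$$
Hence (2) yields
$$
|\delta y(x,t)|+|z(x,t)|\le C\big(|w(t)|+\|w\|_1\big). \tag{6}
$$
Next,
$$
L\,\delta y=vB-\gamma(3\bar y+\delta y)(\delta y)^2. \tag{7}
$$
So $|L(\delta y-z)|\le C(\delta y)^2$, and (2) and (6) give $\|\delta y-z\|_\infty\le C\|w\|_2^2$.

By (3), $\int_Q(\bar y-y_d)\delta y=\int_Q\bar p\,L\,\delta y$. Expanding the square in $F$ and using (7), we obtain
$$
F(\bar u+v)-F(\bar u)=\int_0^T\Psi v+\tfrac12\int_Q\kappa z^2+\tfrac12\int_Q\kappa(\delta y+z)(\delta y-z)-\gamma\int_Q\bar p\,(\delta y)^3.
$$
By (6), the last two terms are bounded by $C\|w\|_\infty\|w\|_2^2$. ∎

From now on $\bar u$ is a solution of (P). Let $v$ be a feasible variation and $E\subset(0,T)$ a measurable set. Applying (5) to $\sigma v\mathbf 1_E$ and letting $\sigma\downarrow0$ gives $\int_E\Psi v\ge0$. Therefore
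$$
\Psi v\ge0\ \text{ a.e., for every feasible variation }v. \tag{8}
$$

### 2.3. Geometrical hypotheses

An open interval is a *lower* (resp. *upper*) *arc* if $\bar u=a$ (resp. $\bar u=b$) a.e. on it. Both are called *boundary arcs*. An open interval is a *singular arc* if, on each of its compact subintervals, $\bar u$ stays a.e. at a positive distance from $\{a,b\}$. Arcs are always taken to be maximal. An arc is *initial* if it starts at $0$, and *final* if it ends at $T$.

We write $A$ for the union of the boundary arcs and $S$ for the union of the singular arcs. The set $\mathcal T$ of *bang-bang junctions* consists of the common endpoints of two boundary arcs. The hypotheses of [4], numbered (45), (50) and (51) there, are the following.

- **(H1)** There are finitely many arcs, and $A\cup S$ is dense in $[0,T]$.
- **(H2)** $\Psi$ does not vanish on $A$. If there is an initial (resp. final) boundary arc, then $\Psi(0)\neq0$ (resp. $\Psi(T)\ne0$).
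- **(H3)** $R>0$ on $\mathcal T$.

By (8) and (H2), $\Psi$ is positive on lower arcs, negative on upper arcs, and zero on $S$.

A *critical direction* is a function $v\in L^\infty(0,T)$ such that $\Psi v=0$, $v\ge0$ where $\bar u=a$, and $v\le0$ where $\bar u=b$. Under (H1)–(H2), this just means that $v=0$ a.e. on $A$. Let $PC_2$ be the closure in $L^2(0,T)$ of the set of primitives of critical directions, and set
$$
W:=\{w\in L^2(0,T);\ w\text{ is constant on each boundary arc, and zero on an initial one}\}.
$$
For $w\in W$ and $\tau\in\mathcal T$, put $[w]_\tau:=w(\tau^+)-w(\tau^-)$.

**Lemma 2.2.** *Under* (H1)–(H2), *$PC_2=\{w\in W;\ [w]_\tau=0\text{ for all }\tau\in\mathcal T\}$. The primitives of bounded functions with compact support in $S$ are dense in this space.*

*Proof.* The right-hand side is closed and contains the primitives of critical directions. Conversely, let $w$ belong to it. On each singular arc, approximate $w$ in $L^2$ by a smooth function that is constant near each end. Take as this constant the value of $w$ on the adjacent boundary arc if there is one, and $0$ otherwise. Gluing these functions with $w|_A$ gives a Lipschitz function that vanishes at $0$ and whose derivative has compact support in $S$. ∎

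## 3. Second order conditions for quadratic growth

A quadratic form is *coercive* on a subspace of $L^2(0,T)$ if it is at least $\rho\|w\|_2^2$ there, for some $\rho>0$. The *weak quadratic growth* condition is that, for some $\rho'>0$,
$$
F(\bar u+v)\ge F(\bar u)+\rho'\|w\|_2^2\quad\text{for all feasible variations $v$ with $\|v\|_2$ small enough}, \tag{9}
$$
where $w$ is the primitive of $v$.

**Theorem 3.1.** *Let $\bar u$ be a solution of* (P) *satisfying* (H1)–(H3).

(i) *If $\hat Q$ is coercive on $W$, then* (9) *holds. The inequality in* (9) *even holds for all feasible variations with $\|w\|_\infty$ small enough.*

(ii) *If* (9) *holds, then $\hat Q$ is coercive on $PC_2$.*

*In particular, if there is no bang-bang junction, then $W=PC_2$ and* (9) *is equivalent to the coercivity of $\hat Q$ on $PC_2$.*

The proof relies on the following construction. Let $\varepsilon>0$ be small. For a boundary arc $I$, let $I_\varepsilon$ be the compact interval obtained from $\bar I$ by removing the open $\varepsilon$-neighbourhoods of those endpoints that lie in $(0,T)$. We assume that $|I_\varepsilon|\ge|I|/2$. Given a Lipschitz function $w$ with $w(0)=0$, define $\tilde w\in W$ by
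$$
\tilde w:=\begin{cases}w&\text{on }S,\\ 0&\text{on an initial boundary arc},\\ \text{the mean of $w$ over }I_\varepsilon&\text{on any other boundary arc }I.\end{cases}
$$
On each boundary arc $I$ we have $\tilde w=w(t_I)$ for some $t_I\in I_\varepsilon$, with $t_I=0$ on an initial arc. Below, $C$ denotes constants independent of $w$ and $\varepsilon$, while $C_\varepsilon$ may depend on $\varepsilon$.

**Proposition 3.2.** *Assume* (H1)–(H2). *Let $r>0$ be such that $R>r$ at every endpoint in $(0,T)$ of a boundary arc. Then, for small $\varepsilon$, every Lipschitz $w$ with $w(0)=0$ satisfies*
$$
\hat Q(w)\ge\hat Q(\tilde w)+r\|w-\tilde w\|_2^2-C\sqrt\varepsilon\,\|w\|_2^2-C_\varepsilon\lambda\|w\|_2,\qquad\text{where }\lambda:=\int_0^T|\Psi\dot w|. \tag{10}
$$

*Proof.* Set $e:=w-\tilde w$, which vanishes on $S$, and $N:=A\setminus\bigcup_II_\varepsilon$. Then $|N|\le C\varepsilon$, and $R\ge r$ on $N$ for small $\varepsilon$. By the Cauchy–Schwarz inequality,
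$$
|\tilde w|\le C\|w\|_2\ \text{ on }A,\qquad\text{and so}\qquad\|\tilde w\|_2+\|e\|_2\le C\|w\|_2. \tag{11}
$$
By (H2), $|\Psi|$ has a positive minimum on each $I_\varepsilon$. Hence
$$
|e(t)|=|w(t)-w(t_I)|\le\int_{I_\varepsilon}|\dot w|\le C_\varepsilon\lambda\qquad\text{for }t\in I_\varepsilon. \tag{12}
$$
Using the Cauchy–Schwarz inequality on $N$ and (12) on $A\setminus N$, we get
$$
\|e\|_1\le C\sqrt\varepsilon\,\|w\|_2+C_\varepsilon\lambda. \tag{13}
$$
Now (4) and (11) give
$$
\hat Q(w)-\hat Q(\tilde w)=\hat Q(e,e+2\tilde w)\ge\int_ARe^2-C\|e\|_1\|w\|_2. \tag{14}
$$
Finally, since $R\ge r$ on $N$, (11) and (12) give
$$
\int_A(R-r)e^2\ge-C\int_{A\setminus N}e^2\ge-C_\varepsilon\lambda\|w\|_2.
$$
Inserting this and (13) into (14) proves (10). ∎

*Proof of Theorem 3.1.* a) Let $\hat Q\ge\rho\|\cdot\|_2^2$ on $W$. If $E$ is a subinterval of a singular arc, then $\mathbf 1_E\in W$, and (4) gives
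$$
\rho|E|\le\int_ER+C|E|^2.
$$
Shrinking $E$ to a point, we find that $R\ge\rho$ on $\bar S$. An endpoint in $(0,T)$ of a boundary arc lies in $\bar S$ or in $\mathcal T$. So, by (H3), Proposition 3.2 applies with some $r\in(0,\rho)$.

b) Let $v$ be a feasible variation with primitive $w$. By (8), $\int_0^T\Psi v=\lambda$. Combining (5) and (10), we get
$$
F(\bar u+v)-F(\bar u)\ge(1-C_\varepsilon\|w\|_2)\lambda+\tfrac12\big(\hat Q(\tilde w)+r\|w-\tilde w\|_2^2\big)-C(\sqrt\varepsilon+\|w\|_\infty)\|w\|_2^2. \tag{15}
$$
The middle term is at least $\frac r2\big(\|\tilde w\|_2^2+\|w-\tilde w\|_2^2\big)\ge\frac r4\|w\|_2^2$. Fix $\varepsilon$ with $C\sqrt\varepsilon\le r/16$. When $\|w\|_\infty$ is small, the first term is nonnegative and $C\|w\|_\infty\le r/16$. The right-hand side is then at least $\frac r8\|w\|_2^2$. Since $\|w\|_\infty\le\sqrt T\|v\|_2$, this proves (i).

c) Assume (9). Let $v$ be bounded with compact support in $S$, and let $w$ be its primitive. Then $\Psi v=0$, and $\sigma v$ is a feasible variation for small $\sigma>0$. Apply (5) and (9) to $\sigma v$, divide by $\sigma^2$, and let $\sigma\downarrow0$. This gives $\hat Q(w)\ge2\rho'\|w\|_2^2$. By (4), $\hat Q$ is continuous on $L^2(0,T)$, so Lemma 2.2 yields (ii), as well as the last assertion. ∎

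**Remark 3.3.** If $\gamma=0$, the equivalence also holds in the presence of bang-bang junctions. Indeed, if there is one, then $\Psi$ changes sign, so $B\ne0$. By (2),
$$
|w(t)|\,\|B\|_{L^2(\Omega)}\le\|z[w](\cdot,t)\|_{L^2(\Omega)}+C\int_0^t|w|.
$$
Gronwall's lemma gives $\|w\|_2^2\le C\|z[w]\|_2^2=C\hat Q(w)$ for all $w\in L^2(0,T)$. So both coercivity conditions hold, and so does (9) by Theorem 3.1(i).

## 4. Bang-bang junctions

### 4.1. A characterization with a jump term

Assume that $\Psi$ is differentiable at each $\tau\in\mathcal T$. By (3), this is the case when $y_d\in C(\bar Q)$. For $w\in W$, set
$$
\hat Q_1(w):=\hat Q(w)+\sum_{\tau\in\mathcal T}\beta_\tau[w]_\tau^2,\qquad\beta_\tau:=\frac{|\dot\Psi(\tau)|}{b-a}.
$$

**Theorem 4.1.** *Let $\bar u$ be a solution of* (P) *satisfying* (H1)–(H3), *and let $\Psi$ be differentiable at each point of $\mathcal T$. Then* (9) *holds if and only if $\hat Q_1$ is coercive on $W$.*

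We use the bathtub inequality. Let $0\le f\le D$ on $(0,\infty)$, with $m:=\int f<\infty$, and let $\chi\ge0$ be nondecreasing. Then
$$
\int_0^\infty\chi f\ge D\int_0^{m/D}\chi. \tag{16}
$$
It follows by integrating $(\chi-\chi(m/D))(f-D\mathbf 1_{(0,m/D)})\ge0$.

*Proof.* a) Let $\hat Q_1\ge\rho\|\cdot\|_2^2$ on $W$. The functions $\mathbf 1_E$ in step a) of the previous proof have no jump on $\mathcal T$. So (15) still holds, with some $r\in(0,\rho)$.

Fix $\theta\in(0,1)$ and a small $\varepsilon$. Let $I$ and $I'$ be the arcs ending and starting at $\tau\in\mathcal T$. On the convex hull of $I_\varepsilon\cup I'_\varepsilon$, the function $\Psi$ vanishes only at $\tau$. So there is $d>0$ such that, on this hull,
$$
|\Psi(t)|\ge\theta|\dot\Psi(\tau)|\min(|t-\tau|,d).
$$
We have $[\tilde w]_\tau=\int_{t_I}^{t_{I'}}v$, and $v$ has opposite signs on $I$ and $I'$. Hence the integral of $|v|$ over one of $(t_I,\tau)$ and $(\tau,t_{I'})$ is at least $|[\tilde w]_\tau|$. If $2\|w\|_\infty\le(b-a)d$, then (16) with $D=b-a$ gives
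$$
\int_{t_I}^{t_{I'}}|\Psi v|\ge\tfrac12\theta\beta_\tau[\tilde w]_\tau^2.
$$
The intervals $(t_I,t_{I'})$ of distinct junctions are disjoint. So, for small $\|w\|_\infty$, the first term in (15) is at least $\frac12\theta^2\sum_\tau\beta_\tau[\tilde w]_\tau^2$. By (11), $|[\tilde w]_\tau|\le C\|w\|_2$. Using the coercivity of $\hat Q_1$, we deduce that
$$
F(\bar u+v)-F(\bar u)\ge\big(\tfrac r4-C(1-\theta^2+\sqrt\varepsilon+\|w\|_\infty)\big)\|w\|_2^2.
$$
Taking $\theta$ close to $1$ and $\varepsilon$ small gives (9).

b) Assume (9). By Lemma 2.2 and the continuity of $\hat Q_1$ on $W$, it suffices to consider
$$
w=w_0+\sum_\tau h_\tau\mathbf 1_{(\tau,T)},
$$
where $w_0$ is the primitive of a bounded function $v_0$ with compact support in $S$. Let $E_\tau$ be the interval of length $\sigma|h_\tau|/(b-a)$ with endpoint $\tau$ that lies in the lower arc if $h_\tau>0$, and in the upper arc otherwise. For small $\sigma>0$,
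$$
v_\sigma:=\sigma v_0+(b-a)\sum_\tau\operatorname{sign}(h_\tau)\mathbf 1_{E_\tau}
$$
is a feasible variation. Let $w_\sigma$ be its primitive. As $\sigma\downarrow0$,
$$
\|v_\sigma\|_2\to0,\qquad\frac{w_\sigma}\sigma\to w\ \text{ in }L^2(0,T),\qquad\frac1{\sigma^2}\int_0^T\Psi v_\sigma\to\tfrac12\sum_\tau\beta_\tau h_\tau^2.
$$
So (5) and (9) give $\hat Q_1(w)\ge2\rho'\|w\|_2^2$. ∎

### 4.2. The jump term cannot be omitted

**Proposition 4.2.** *There are two instances of* (P), *with $\gamma=1$ and $y_d$ continuous, each having a global solution with one bang-bang junction that satisfies* (H1)–(H3), *such that:*

(i) *in the first,* (9) *holds but $\hat Q$ is not coercive on $W$;*

(ii) *in the second, $\hat Q$ is coercive on $PC_2$ but* (9) *fails.*

*Proof.* a) *The data.* Take $\Omega=(0,1)$, $T=2$, $\gamma=1$ and $a=0$. Let $y_0,B,\phi\in C_c^\infty(\Omega)$ be nonnegative and nonzero, with $B\phi=0$ and $\int_\Omega B^2=1$. Let $y^0:=y[0]$, and let $\zeta$ solve
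$$
\dot\zeta-\Delta\zeta+3(y^0)^2\zeta=0\ \text{ for }t>1,\qquad\zeta(\cdot,1)=B,
$$
with zero boundary data. By the strong maximum principle, $y^0$ and $\zeta$ are positive on $\Omega\times(1,2)$. So we can fix $K>0$ such that
$$
\int_1^2\!\!\int_\Omega\big(1-6K(2-t)\phi y^0\big)\zeta^2\,dx\,dt=-2.
$$
Let $\beta\in[1,3]$, $M>0$ and $0<b\le1/(M+3)$. Write $s:=t-1$ and set
$$
\bar u:=b\mathbf 1_{(0,1)},\qquad\psi(t):=\beta s+Ms|s|,\qquad\alpha:=b\psi(2),
$$
$$
\bar p:=K(2-t)\phi+b\big(\psi(t)-\psi(2)\big)B.
$$
Define $y_d$ by (3). Then $y_d$ is continuous, $\bar p$ is the costate of $\bar u$, and $\Psi=b\psi$. Thus (H1)–(H2) hold, with $\mathcal T=\{1\}$ and $\beta_1=\beta$. With $H:=\mathbf 1_{(1,2)}$, we have $W=\mathbb RH$ and $PC_2=\{0\}$.

The function $z[H]$ vanishes for $t<1$, and solves $Lz=0$ with $z(\cdot,1)=B$ for $t>1$. So, for fixed $M$, (2) shows that
$$
\hat Q(H)\to-2\quad\text{and}\quad R(1)\to1\qquad\text{as }b\downarrow0,\ \text{uniformly in }\beta. \tag{17}
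$$
Moreover, $\|\bar p\|_\infty$ is bounded independently of $\beta$, $M$ and $b$. Hence so is the constant of Lemma 2.1, which does not require $\bar u$ to be optimal.

b) *A global lower bound.* Let $v$ be any feasible variation, with primitive $w$. Then $|v|\le b$, and $v$ has the sign of $s$. Let $m_-$ and $m_+$ be the integrals of $|v|$ over $(0,1)$ and $(1,2)$, and set
$$
m:=m_++m_-,\qquad h:=m_+-m_-,\qquad X_k:=b\int_0^2|s|^k|v|\,dt.
$$
Then $\int_0^2\Psi v=\beta X_1+MX_2$. Applying (16) on each side of $t=1$ gives
$$
X_1\ge\frac{m_+^2+m_-^2}2\ge\frac{h^2}2,\qquad X_2\ge\frac{m_+^3+m_-^3}{3b}\ge\frac{m^3}{12b}.
$$
Also $\|w\|_\infty\le m$ and $|h|\le m$. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$
\|w-hH\|_1\le\int_0^2|s||v|\le(mX_2/b)^{1/2}.
$$
So (4) gives
$$
|\hat Q(w)-h^2\hat Q(H)|\le Cm(mX_2/b)^{1/2}\le CX_2.
$$
The remainder in (5) is at most $Cm^3\le CX_2$. Hence, for some $C_0>0$ independent of $\beta$, $M$ and $b$,
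$$
F(\bar u+v)-F(\bar u)\ge\tfrac12\big(\beta+\hat Q(H)\big)h^2+(M-C_0)X_2. \tag{18}
$$

c) *Choice of the parameters.* Take $M=C_0$. By (17), we can fix $b$ so that $R(1)>0$ and $-3<\hat Q(H)<-1$ for all $\beta\in[1,3]$. By (18), $\bar u$ is a global solution whenever $\hat Q_1(H)=\beta+\hat Q(H)$ is nonnegative. This quantity is continuous in $\beta$, negative at $\beta=1$, and positive at $\beta=3$.

For $\beta=3$, Theorem 4.1 gives (9), while $\hat Q(H)<0$. This proves (i). For a value of $\beta$ with $\hat Q_1(H)=0$, Theorem 4.1 shows that (9) fails, while $\hat Q$ is trivially coercive on $PC_2=\{0\}$. This proves (ii). ∎

## 5. Conclusion

Under the hypotheses of [4], both implications of its main theorem follow from the two estimates of Lemma 2.1 and the inequality (10). They give the stated equivalence when there is no bang-bang junction or when $\gamma=0$. In the remaining case that equivalence can fail, and Theorem 4.1 replaces it if $\Psi$ is differentiable at the bang-bang junctions. Without this differentiability, Theorem 3.1 still gives a sufficient and a necessary condition, but we do not obtain an exact characterization.
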